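\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,xspace}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\STR}{\textit{STR}\xspace}
\newcommand{\REP}{\textit{REP}\xspace}
\newcommand{\RAN}{\textit{RAN}\xspace}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\underline{\mathbb{T}}}

\begin{document}
\title{Exclusion of Only One Extreme:\\ Strike and Replace in Large Juries from Regular Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the composition of the jury selected by Strike and Replace when conviction requires unanimity and the jury size and both parties' peremptory challenges grow in proportion. For regular populations, which include all log-concave densities with full support, the procedure filters out only one extreme. The jurors most likely to convict obtain a vanishing share of the seats. Every bottom percentile obtains a positive share, including the percentiles that the Struck procedure eliminates. Under a mild tail condition, this share stays above a fixed fraction of the population share however small the percentile, because the plaintiff spends its challenges early. For arbitrary continuous populations and any jury size, we also find the exact range of the probability of seating jurors below a given percentile. In the worst case the plaintiff might as well have no challenges.
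\end{abstract}

\section{Introduction}

American courts give both parties to a trial a limited number of \emph{peremptory challenges}, with which they can remove potential jurors without stating a reason. The usual justification is two-sided: the plaintiff removes the jurors most inclined to acquit, and the defendant those most inclined to convict. Under the Struck procedure (\STR), the parties see the whole panel before they act, and they do trim both of its ends. Under Strike and Replace (\REP), they see one juror at a time and must decide how fast to spend their challenges.

\citet{MV}, henceforth MV, prove that \REP seats extreme jurors more often than \STR when the threshold defining an extreme is close enough to the end of the distribution. They also prove that \REP better represents a vanishingly small polarized minority. Both results hold at either end of the distribution. MV study the size of these effects by simulation. They also exhibit a population in which \REP seats more extreme jurors than random selection (\RAN), and they leave open when this happens.

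We ask how far these comparisons can be strengthened, and find that the answer differs at the two ends. We keep the model of MV (Section~\ref{sec:model}) and let the jury size and both parties' challenges grow in fixed proportions. Except in Section~\ref{sec:ext}, we assume that the population is \emph{regular}, a condition weaker than an increasing hazard rate. One might expect \REP and \STR to agree in this limit, since the composition of a large panel is predictable. They do not. Section~\ref{sec:example} explains why with a uniform population. Under unanimity the parties budget their challenges \emph{conditional on a conviction}, so they keep meeting more acquittal-prone jurors than they budgeted for.

In Section~\ref{sec:extreme} we derive the limiting distribution of the seated jurors. Both parties' challenge thresholds fall during selection, all the way to zero. As a result, jurors above the defendant's initial threshold obtain a vanishing share of the seats, while every interval below it obtains a positive share. Our main lower bound holds when, in addition, the distribution function has bounded elasticity near zero. The plaintiff then spends all but a negligible part of its challenges while a positive fraction of the seats is still empty. Even the most acquittal-prone jurors are therefore seated at a rate bounded below by a constant times their rate under \RAN. With a uniform population and the proportions of a twelve-member jury with six challenges per side, the ratio of the two rates in the far tail is about $17.5\%$.

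Section~\ref{sec:minor} draws the consequence for minorities. In the same setting, \REP preserves a fixed fraction of the proportional share of a minority at the bottom of the distribution, and none of the share of a small minority at the top. Section~\ref{sec:number} addresses the comparison with \RAN. In large juries from regular populations, \REP can over-select the far lower tail only if the defendant has more challenges than the plaintiff.

Section~\ref{sec:ext} drops both the limit and regularity. For every jury size and every percentile, we give the best possible distribution-free bounds on the probability that \REP seats extreme jurors. They show that no percentile is small enough to rank \REP against \STR, or against \RAN, in all populations at once.

\subsection*{Related Literature}

The equilibrium of \REP is due to \citet{BD}. \citet{RKD} and \citet{DK} study sequential challenges when the parties' assessments may differ. With a single seat, the equilibrium recursion is that of the sequential assignment problem of \citet{DLR}. The closest work to ours is MV, followed by \citet{Fl}, who shows that \STR can produce one-sided juries more often than \RAN. More recently, \citet{CKNS} and \citet{Ta} have designed procedures with guarantees of representativeness or proportionality. We are not aware of an earlier determination of the limiting composition of the \REP jury, or of the sharp bounds in Section~\ref{sec:ext}.

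Several of our tools are borrowed. That a multiplicative objective leads to planning under a reweighted distribution is familiar from risk-sensitive control \citep{Wh}. It also recalls the conditioning on being pivotal in \citet{FP}, although here it is done by the litigants. Our estimate of the value of the game uses a comparison argument for monotone recursions in the spirit of \citet{BS}, and the passage from a Markov chain to a differential equation follows \citet{Ku}. An estimate of the value does not by itself identify the strategies. That step relies on two curvature inequalities for the exact value, which we prove in Lemma~\ref{lem:curv}.

\section{Model}\label{sec:model}

A jury of $j$ members must be selected. Each potential juror $i$ has a conviction probability $c_i$, an independent draw of a continuous random variable $C$ with support $[0,1]$ and distribution function $F$. We write $S=1-F$. The jury convicts with probability $\prod_{i=1}^j c_i$. The \textbf{plaintiff} $P$ maximizes the expectation of this product and has $p\ge1$ challenges. The \textbf{defendant} $D$ minimizes it and has $d\ge 1$ challenges. Let $n=j+d+p$.

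Under \RAN, $j$ independent draws are seated. Under \STR, the parties observe a panel of $n$ draws and remove the $p$ lowest and the $d$ highest. Under \REP, they observe the draws one at a time, and a juror whom neither party challenges is seated irrevocably. For a procedure $M$, let $\T_M(x;c)$ be the probability that at least $x$ seated jurors have $c_i\le c$, and let $N^c_M$ be the expected number of such jurors. Thus $N^c_{\RAN}=jF(c)$.

A \textbf{state} of \REP is a triple $s=(\kappa,\delta,\pi)$ listing the empty seats and the challenges left to $D$ and to $P$. We write $m=\kappa+\delta+\pi$, and $e_\kappa,e_\delta,e_\pi$ for the unit vectors. \citet{BD} show that the value of this zero-sum game satisfies $V(0,\delta,\pi)=1$ and, for $\kappa\ge1$,
\begin{equation}\label{eq:rec}
V(s)=\E\max\Big\{V(s-e_\pi),\ \min\big\{C\,V(s-e_\kappa),\ V(s-e_\delta)\big\}\Big\},
\end{equation}
where we set $V=0$ if $\pi=-1$ and $V=\infty$ if $\delta=-1$. In equilibrium $P$ challenges below $t_P$ and $D$ challenges above $t_D$, where
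\[
t_P(s)=\frac{V(s-e_\pi)}{V(s-e_\kappa)}\ \le\ t_D(s)=\frac{V(s-e_\delta)}{V(s-e_\kappa)}.
\]

By \textbf{large juries} we mean that $F$ is fixed, $n\to\infty$, and
\[
(j,d,p)/n\to s_0=(\kappa_0,\delta_0,\pi_0),\qquad \kappa_0,\delta_0,\pi_0>0 .
\]
We call $F$ \textbf{regular} if it has a density $f$ that is continuous on $(0,1)$ and satisfies
\begin{equation}\label{eq:reg}
c\,f(c)\ \ge\ F(c)\,S(c)\qquad\text{for all }c\in(0,1).
\end{equation}
Inequality \eqref{eq:reg} says that $F(c)/(cS(c))$ is nondecreasing. It holds whenever the hazard rate $f/S$ is nondecreasing, since then $cf(c)/S(c)\ge-\log S(c)\ge F(c)$. In particular, it holds for log-concave densities \citep{BB}. We say that the \textbf{tail condition} holds if $cf(c)/F(c)$ is bounded near zero. Beta distributions with both parameters at least one satisfy both conditions, as does the moderately polarized population simulated by MV.\footnote{That population is $0.25\,Beta(2,4)+0.75\,Beta(4,2)$, with $f(c)=5(c-3c^2+6c^3-4c^4)$. Since $f''(c)=-30(1-2c)(1-4c)$ and $f'(1/4)>0$, the density is increasing on $[0,1/2]$ and concave on $[1/2,1]$, so its hazard rate is increasing. Their extremely polarized population, $0.25\,Beta(1,5)+0.75\,Beta(5,1)$, violates \eqref{eq:reg} at $c=0.4$.}

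\section{Spending challenges too early: An illustrative example}\label{sec:example}

Let $C\sim U[0,1]$ and consider large juries with $j:d:p=12:6:6$. Under \STR the seated jurors fill the interval $[0.25,0.75]$. The parties could nearly reproduce this jury under \REP by holding their thresholds at $0.25$ and $0.75$. Table~\ref{tab:path}, computed from the closed form in Appendix~\ref{app:number}, shows what they do in equilibrium.

\begin{table}[ht]
\centering
\caption{Limiting equilibrium path of \REP in the example (rounded)}\label{tab:path}
\smallskip
\begin{tabular}{ccccc}
\toprule
Seats empty & $P$'s challenges left & $D$'s challenges left & $P$'s threshold & $D$'s threshold\\
\midrule
100\% & 100\% & 100\% & 0.37 & 0.83\\
41\% & 21\% & 54\% & 0.26 & 0.77\\
8\% & 0 & 20\% & 0 & 0.60\\
2\% & 0 & 10\% & 0 & 0.43\\
\bottomrule
\end{tabular}
\end{table}

For an intuition, suppose the current thresholds are $a<b$. By \eqref{eq:rec}, the probability of conviction when a juror of type $c$ is presented is proportional to $\max\{a,\min\{c,b\}\}$. Conditional on an eventual conviction, the presented juror is therefore drawn from the population reweighted by this increasing function. Since the parties' payoff is the probability of conviction, it is under the reweighted distribution that they balance their budgets.

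At the initial thresholds, each party challenges a quarter of the reweighted population. In the true population, $P$ challenges $37\%$ of the jurors and $D$ only $17\%$. The plaintiff thus runs short and becomes less demanding, while the defendant accumulates a surplus and becomes more demanding. Both adjustments lower the thresholds, and the same imbalance then arises again. The last $8\%$ of the seats are filled with the plaintiff essentially out of challenges and the defendant searching for ever lower conviction probabilities. Jurors near zero end up being seated at $17.5\%$ of their rate under \RAN. Jurors above $5/6$ obtain a vanishing share of the seats.

\section{Exclusion of extremes}\label{sec:extreme}

For $0\le a\le b\le 1$, let
\[
H(a,b)=\int_a^b c f(c)\,dc,\qquad Z(a,b)=aF(a)+H(a,b)+bS(b).
\]
Under the reweighted distribution, a juror is challenged by $P$, seated, or challenged by $D$ with probabilities proportional to the three terms of $Z$. For a real vector $s\ge0$ with $\kappa>0$, define the \textbf{limit thresholds} $0\le\alpha(s)<\beta(s)\le1$ by
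\begin{equation}\label{eq:sys}
\frac{\alpha F(\alpha)}{Z(\alpha,\beta)}=\frac{\pi}{m},\qquad
\frac{H(\alpha,\beta)}{Z(\alpha,\beta)}=\frac{\kappa}{m},\qquad
\frac{\beta S(\beta)}{Z(\alpha,\beta)}=\frac{\delta}{m}.
\end{equation}
For regular $F$ this system has exactly one solution (Lemma~\ref{lem:J}). Seats and challenges are used up according to the \emph{true} distribution. Measuring time in units of $n$ rounds, we are led to
\begin{equation}\label{eq:ode}
\dot\kappa=-\big(F(\beta)-F(\alpha)\big),\qquad \dot\delta=-S(\beta),\qquad \dot\pi=-F(\alpha),\qquad s(0)=s_0 .
\end{equation}
Write $\alpha_t=\alpha(s(t))$ and $\beta_t=\beta(s(t))$, and define the \textbf{selection ratio}
\[
\rho(c)=\frac{1}{\kappa_0}\int_0^1 \mathbf 1\{\alpha_t\le c<\beta_t\}\,dt .
\]
Our first result shows that $\rho(c)$ is the limiting rate at which \REP seats type $c$, relative to \RAN.

\begin{prop}\label{prop:limit}
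Suppose that $F$ is regular, and consider large juries.
\begin{enumerate}[(a)]
\item Equation \eqref{eq:ode} has a unique solution on $[0,1)$, along which $\kappa,\delta>0$. The initial thresholds satisfy $F(\alpha_0)>\pi_0$ and $0<S(\beta_0)<\delta_0$. Each threshold is strictly decreasing as long as it is positive, and both tend to $0$ as $t\to1$.
\item For each $t<1$, the state of \REP after $\lfloor nt\rfloor$ rounds, divided by $n$, converges in probability to $s(t)$. For every bounded measurable $\phi$, the seated jurors satisfy
\[
\frac1j\sum_{i=1}^j\phi(c_i)\ \to\ \int_0^1\phi(c)\rho(c)f(c)\,dc\qquad\text{in probability.}
\]
\item The function $\rho$ is continuous on $[0,1]$, positive on $(0,\beta_0)$, and zero on $[\beta_0,1]$.
\end{enumerate}
\end{prop}

Proofs are collected in the appendix. By the law of large numbers, the corresponding ratio for \STR equals $1/\kappa_0$ when $\pi_0<F(c)<1-\delta_0$ and zero otherwise.

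At the bottom of the distribution, Proposition~1 of MV therefore strengthens as much as it possibly could. If $0<F(c)<\pi_0$, then $\T_{\STR}(1;c)=\p[Bi(n,F(c))>p]\to0$, whereas $\T_{\REP}(x;c)\to1$ for every fixed $x$, and even when $x$ is a small enough constant fraction of $j$. At the top, the comparison cannot be strengthened to a gap in limiting shares, because both procedures give a vanishing share to the jurors above $\beta_0$.

Proposition~\ref{prop:limit} leaves open whether \REP at least screens out jurors almost perfectly as they become very extreme, that is, whether $\rho(0)=0$. Let $t_*$ be the first time at which $\pi(t)=0$, with $t_*=1$ if there is none. By definition,
\begin{equation}\label{eq:rho0}
\rho(0)=(1-t_*)/\kappa_0 .
\end{equation}

\begin{prop}\label{prop:lower}
Suppose that $F$ is regular and satisfies the tail condition, and consider large juries. Then $t_*<1$. Consequently $\rho(0)>0$, and there is $\gamma>0$, depending only on $F$ and $s_0$, such that
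\[
\lim_{n\to\infty}\frac{N^c_{\REP}}{N^c_{\RAN}}\ \ge\ \gamma\qquad\text{for every }c\in(0,1].
\]
\end{prop}

The result holds for all positive proportions $s_0$, even if the plaintiff has many more challenges than there are seats and many more than the defendant. The tail condition cannot simply be dropped: $F(c)=e^{1-1/c}$ is regular and has $t_*=1$ (Appendix~\ref{app:lower}).

\section{Representation of minorities}\label{sec:minor}

Suppose that a minority makes up a fraction $r>0$ of the population and that its conviction probabilities have density $g$, so that $rg\le f$. The parties care only about conviction probabilities. Let $r_M$ be the expected fraction of the seats that procedure $M$ gives to the minority.

\begin{prop}\label{prop:minor}
Suppose that $F$ is regular, and consider large juries. Then $r_{\REP}\to r\int_0^1\rho(c)g(c)\,dc$. In particular:
\begin{enumerate}[(a)]
\item Under the tail condition there is $\gamma'>0$, depending only on $F$ and $s_0$, such that every minority supported in $[0,F^{-1}(\pi_0)]$ has $\lim r_{\REP}\ge\gamma' r$ and $\lim r_{\STR}=0$.
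\item Every minority supported in $[\beta_0,1]$ has $\lim r_{\REP}=\lim r_{\STR}=0$.
\end{enumerate}
\end{prop}

Proposition~3 of MV applies to a vanishing polarized minority whichever party it favors. In large juries, the size of the gain depends on that party. In the example of Section~\ref{sec:example}, a minority distributed as $U[0,r]$ keeps about $17.5\%$ of its proportional share when $r$ is small. Its mirror image $U[1-r,1]$ keeps none of its share for any $r\le1/6$, although the population is symmetric and the parties have equally many challenges.

\section{Changing the number of challenges}\label{sec:number}

We now compare \REP with \RAN in large juries from a regular population. By Proposition~\ref{prop:limit}, $\lim_n N^c_{\REP}/N^c_{\RAN}$ tends to $\rho(0)$ as $c\to0$. By \eqref{eq:rho0}, \REP thus over-selects the far lower tail if $t_*<\delta_0+\pi_0$ and under-selects it if $t_*>\delta_0+\pi_0$. In words, what matters is whether the plaintiff's challenges last for $d+p$ rounds. The next result bounds $\rho(0)$ using the numbers of challenges alone.

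\begin{prop}\label{prop:number}
Consider large juries.
\begin{enumerate}[(a)]
\item For every regular $F$,
\[
\rho(0)<1+\frac{\big(\max\{\sqrt{\delta_0}-\sqrt{\pi_0},\,0\}\big)^2}{\kappa_0}.
\]
In particular, if $\delta_0\le\pi_0$, then $\lim_n N^c_{\REP}/N^c_{\RAN}<1$ for all sufficiently small $c>0$.
\item If $C\sim U[0,1]$, then with $\theta_0=\sqrt{\pi_0/(2\kappa_0+\pi_0)}$,
\[
\beta_0=\frac{2\kappa_0+\pi_0}{2\kappa_0+\pi_0+\delta_0},\qquad
\rho(0)=\Big(\frac{\delta_0}{\kappa_0}+\frac{1-\theta_0}{1+\theta_0}\Big)\exp\Big(-\frac{2\theta_0}{1-\theta_0}\Big).
\]
\end{enumerate}
\end{prop}

MV observe that all their examples in which \REP does worse than \RAN are extremely skewed. Part (a) gives a formal counterpart for large juries with $d=p$: this failure cannot occur in the far lower tail of a regular population. Part (b) shows that the bound in (a) is approached as $\pi_0\to0$. Hence a uniform population suffices for over-selection when the plaintiff has few enough challenges. Letting $\delta_0=\pi_0\to0$ shows that the constant $1$ cannot be lowered when challenges are equal. For the proportions $j:d:p=12:3:3$ and $12:10:6$, part (b) gives $\rho(0)\approx0.28$ and $\rho(0)\approx0.24$.

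\section{Extension: Any jury size and any population}\label{sec:ext}

Under \STR and \RAN, the probability of seating extreme jurors depends on the population only through the percentile $q=F(c)$:
\[
\T_{\STR}(x;c)=\p[Bi(n,q)\ge x+p],\qquad \T_{\RAN}(x;c)=\p[Bi(j,q)\ge x].
\]
Under \REP it depends on all of $F$. Its exact range is as follows.

\begin{prop}\label{prop:range}
Fix $j,d,p\ge1$, $x\in\{1,\dots,j\}$ and $q\in(0,1)$. For every continuous $F$ and every $c$ with $F(c)=q$,
\[
\p[Bi(j+p,q)\ge x+p]\ \le\ \T_{\REP}(x;c)\ \le\ \p[Bi(j+d,q)\ge x].
\]
The two bounds are the infimum and the supremum over such pairs $(F,c)$, even if $F$ is required to have a continuous positive density.
\end{prop}

The upper bound is what \STR would deliver if the plaintiff had no challenges, and the lower bound is what it would deliver if the defendant had none. To approach the upper bound, we add a very rare type who is far worse for the plaintiff than anyone else. The plaintiff then saves all its challenges for jurors who almost never appear.

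The upper bound strictly exceeds $\T_{\RAN}(x;c)$. With $j=12$ and $d=p=6$, the probability of seating a juror from the bottom decile can be about $85\%$ under \REP, against $72\%$ under \RAN and less than $1\%$ under \STR. The lower bound is strictly below $\T_{\STR}(x;c)$. The threshold in Proposition~1 of MV therefore cannot be replaced by a percentile that depends only on $j$, $d$, $p$ and $x$.

\section{Conclusion}

In large juries from regular populations, Strike and Replace does not approximate the Struck procedure. It filters out the jurors most likely to convict and lets through a positive share of those most likely to acquit. Among small minorities at the ends of the distribution, it preserves a positive share only for those that favor the defendant.

Propositions~\ref{prop:limit}--\ref{prop:number} are limit statements, and we have not bounded the error they involve at $j=12$. They also do not cover populations so polarized that \eqref{eq:reg} fails. For those, system \eqref{eq:sys} may have several solutions, and the limiting jury remains to be determined.

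\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Except in Appendix~\ref{app:range}, $F$ is regular. In particular, $f>0$ on $(0,1)$.

\subsection{Preliminary results}

We have $\partial_aZ=F(a)$ and $\partial_bZ=S(b)$. For $a<b$,
\begin{equation}\label{eq:between}
b-Z=\int_a^bF(c)\,dc>0,\qquad Z-a=\int_a^bS(c)\,dc>0 .
\end{equation}
Let $X=aF(a)/Z$ and $Y=bS(b)/Z$. For $0<a<b<1$, differentiation gives
\begin{equation}\label{eq:jac}
\frac{\partial(X,Y)}{\partial(\log a,\log b)}=\begin{pmatrix}A&-XY\\-XY&-B\end{pmatrix},
\quad A=X(1-X)+\frac{a^2f(a)}{Z},\quad B=Y\Big(\frac{bf(b)}{S(b)}-1+Y\Big).
\end{equation}
Clearly $A>0$. By \eqref{eq:reg} and \eqref{eq:between}, $B\ge Y(Y-S(b))>0$. The relation $\partial X/\partial\log a=A>0$ remains valid at $b=1$, and $\partial Y/\partial\log b=-B<0$ remains valid at $a=0$.

\subsubsection*{Curvature of the value}

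\begin{lem}\label{lem:curv}
Let $s=(\kappa,\delta,\pi)$ be an integer state with $\kappa\ge1$.
\begin{enumerate}[(a)]
\item If $\delta\ge1$, then $V(\kappa+1,\delta-1,\pi)\,V(\kappa-1,\delta+1,\pi)\ge V(s)^2$.
\item If $\pi\ge1$, then $V(\kappa+1,\delta,\pi-1)\,V(\kappa-1,\delta,\pi+1)\le V(s)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We prove each part by induction on $m$. Denote the two states on the left by $s^-$ and $s^+$, in that order, and let $v=V(s-e_\kappa)>0$.

\textbf{Part (a).} Let $b=t_D(s)$, $u=V(s-e_\pi)$, $u^\pm=V(s^\pm-e_\pi)$, and $h(z)=\E\max\{z,\min\{C,b\}\}$. Then $V(s)=v\,h(u/v)$. The function $h$ is nondecreasing, and the Cauchy--Schwarz inequality gives $h(z)h(z')\ge h(\sqrt{zz'})^2$.

We have $V(s^--e_\kappa)=bv$. We also have $V(s^--e_\delta)\ge b^2v$, by the induction hypothesis at $s-e_\delta$ if $\delta\ge2$ and by convention if $\delta=1$. Hence \eqref{eq:rec} gives
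\[
V(s^-)\ge bv\,h\big(u^-/(bv)\big).
\]
Next, $V(s^+-e_\delta)=v$. If $\kappa\ge2$, the hypothesis at $s-e_\kappa$ gives $V(s^+-e_\kappa)\ge v/b$, so
\[
V(s^+)\ge (v/b)\,h(bu^+/v).
\]
This also holds if $\kappa=1$, since then $V(s^+)=v=1$ and $u^+\le1$, so that the right side is at most one. Finally, $u^-u^+\ge u^2$, by the hypothesis at $s-e_\pi$ if $\pi\ge1$ and trivially if $\pi=0$. Multiplying the two displays yields $V(s^-)V(s^+)\ge v^2h(u/v)^2$.

\textbf{Part (b).} Since $t_P\le t_D$ in every state, \eqref{eq:rec} can also be written with the maximum taken before the minimum. Let $a=t_P(s)$, $w=V(s-e_\delta)$, $w^\pm=V(s^\pm-e_\delta)$, and now $h(z)=\E\min\{z,\max\{a,C\}\}$. Then $V(s)=v\,h(w/v)$. The elasticity of $h$ is $1$ for $z<a$, is $Y(a,z)\in(0,1)$ for $a<z<1$, and is $0$ afterwards. It is nonincreasing because $B>0$. So $\log h$ is concave in $\log z$, and $h(z)h(z')\le h(\sqrt{zz'})^2$.

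We have $V(s^--e_\kappa)=av$. We also have $V(s^--e_\pi)\le a^2v$, by the hypothesis at $s-e_\pi$ if $\pi\ge2$ and by convention if $\pi=1$. Next, $V(s^+-e_\pi)=v$, and if $\kappa\ge2$ the hypothesis at $s-e_\kappa$ gives $V(s^+-e_\kappa)\le v/a$. Hence
\[
V(s^-)\le av\,h\big(w^-/(av)\big),\qquad V(s^+)\le (v/a)\,h(aw^+/v).
\]
The second inequality also holds if $\kappa=1$, since then $V(s^+)=v=1$ and $w^+\ge1$. If $\delta\ge1$, the hypothesis at $s-e_\delta$ gives $w^-w^+\le w^2$. If $\delta=0$, then $w=w^\pm=\infty$. In both cases $V(s^-)V(s^+)\le v^2h(w/v)^2$.
\end{proof}

\subsubsection*{The limit thresholds}

For real $s\ge0$, with $0^0=1$, define
\[
G_s(a,b)=\frac{m^m}{\kappa^\kappa\delta^\delta\pi^\pi}\,H(a,b)^\kappa S(b)^\delta F(a)^\pi,\qquad
J(s)=\log\max_{0\le a\le b\le1}G_s(a,b).
\]

\begin{lem}\label{lem:J}
The function $J$ is continuous, homogeneous of degree one, and zero when $\kappa=0$. For $s\ne0$ the maximizer $(\alpha(s),\beta(s))$ is unique, continuous, and homogeneous of degree zero. If $\kappa>0$, it is the unique solution of \eqref{eq:sys}. On the set $\{s\ge0:\pi>0\}$, $J$ has the continuous partial derivatives (one-sided at the boundary)
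\begin{equation}\label{eq:grad}
\partial_\kappa J=\log Z,\qquad \partial_\delta J=\log(Z/\beta),\qquad \partial_\pi J=\log(Z/\alpha),
\end{equation}
where $Z=Z(\alpha,\beta)$. The first two formulas also hold when $\pi=0$ and $\kappa,\delta>0$.
\end{lem}

\begin{proof}
Homogeneity follows from $G_{\lambda s}=G_s^\lambda$. If $\kappa=0$ and $s\ne0$, then $G_s\le1$ because $F(a)+S(b)\le1$, with equality exactly at $a=b=F^{-1}(\pi/m)$.

Let $\kappa>0$, so that a maximizer has $a<b$. If $\pi>0$, then $a>0$ and the first-order condition reads $\pi H=\kappa aF(a)$. If $\pi=0$, then $a=0$ and the same identity holds. Likewise $\delta H=\kappa bS(b)$, with $b=1$ if $\delta=0$. These two identities are equivalent to \eqref{eq:sys}.

Suppose that \eqref{eq:sys} has two solutions and that $\delta,\pi>0$. Join them by a segment in the coordinates $(\log a,\log b)$, with direction $(\Delta_1,\Delta_2)\neq0$. By \eqref{eq:jac}, $\Delta_1X-\Delta_2Y$ has derivative $A\Delta_1^2+B\Delta_2^2>0$ along the segment. This is impossible, since it takes the same value at both ends. If $\pi=0$ or $\delta=0$, then \eqref{eq:sys} forces $a=0$ or $b=1$ respectively, and any remaining coordinate is determined because $B>0$ or $A>0$.

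The function $G$ is jointly upper semicontinuous in $(s,a,b)$, so its maximum is upper semicontinuous in $s$. The maximum is also the supremum over $0<a<b<1$ of functions continuous in $s$, so it is lower semicontinuous. Thus $J$ is continuous. Limits of maximizers are then maximizers, and uniqueness gives their continuity.

When $\kappa,\delta,\pi>0$, the envelope theorem gives the partial derivatives $\log(mH/\kappa)$, $\log(mS(\beta)/\delta)$ and $\log(mF(\alpha)/\pi)$. By \eqref{eq:sys}, these are the expressions in \eqref{eq:grad}. The same argument applies within the face $\pi=0$. Finally, $0<\alpha\le Z\le\beta$ whenever $\pi>0$, so the expressions in \eqref{eq:grad} are continuous on all of $\{s\ge0:\pi>0\}$. The formulas extend to the boundary of this set by integrating along segments and passing to the limit.
\end{proof}

\subsubsection*{Exponential order of the value}

\begin{lem}\label{lem:value}
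Uniformly over integer states with $m\le n$, we have $\log V(s)=J(s)+o(n)$.
\end{lem}

\begin{proof}
If $\kappa=0$, then $\log V=J=0$. For the lower bound, let $\kappa\ge1$ and let $P$ challenge exactly the jurors below the fixed number $\alpha=\alpha(s)$, as long as it can. Consider the event that the next $m$ draws contain $\pi$ jurors below $\alpha$, $\kappa$ jurors in $[\alpha,\beta]$, and $\delta$ jurors above $\beta=\beta(s)$. On this event no juror below $\alpha$ is seated. Whatever $D$ does, the product over the seated jurors is then at least the product over the $\kappa$ middle ones. Therefore
\[
V(s)\ \ge\ \frac{m!}{\kappa!\,\delta!\,\pi!}\,H(\alpha,\beta)^\kappa S(\beta)^\delta F(\alpha)^\pi\ \ge\ \frac{e^{J(s)}}{(m+1)^2}.
\]
The last step holds because $s$ is a mode of the multinomial distribution with $m$ trials and probabilities $s/m$, which has at most $(m+1)^2$ outcomes.

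For the upper bound, fix $\varepsilon>0$ and put $s'=s+\varepsilon n e_\pi$ and $W(s)=\exp(J(s')+\varepsilon m)$. The gradient of $J$ is homogeneous of degree zero and uniformly continuous on $\{s\ge0:\pi\ge\varepsilon/2,\ m\le1+\varepsilon\}$. Hence, for large $n$, we have $J(s'-e_i)\le J(s')-\partial_iJ(s')+\varepsilon$ whenever $m\le n$ and $s-e_i\ge0$. With $\alpha,\beta,Z$ evaluated at $s'$, this says
\[
W(s-e_\pi)\le \frac{\alpha}{Z}W(s),\qquad W(s-e_\kappa)\le\frac1ZW(s),\qquad W(s-e_\delta)\le\frac{\beta}{Z}W(s).
\]
We show $V\le W$ by induction on $m$. If $\kappa=0$, then $V=1\le W$. Otherwise \eqref{eq:rec} gives
\[
V(s)\le \frac{W(s)}{Z}\,\E\max\{\alpha,\min\{C,\beta\}\}=W(s).
\]
This step is valid at $\pi=0$, where $V(s-e_\pi)=0$, and at $\delta=0$, where $\beta=1$ and $\min\{C,\beta\}=C$. Thus $n^{-1}\log V(s)\le J(s/n+\varepsilon e_\pi)+\varepsilon$. Since $J$ is uniformly continuous on bounded sets, letting $\varepsilon\to0$ completes the proof.
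\end{proof}

\subsubsection*{Convergence of the challenge thresholds}

Let $\Omega=\{s:\kappa>0,\ \delta>0,\ \pi\ge0\}$.

\begin{lem}\label{lem:thresh}
If $s_n$ are integer states with $s_n/n\to s\in\Omega$, then $t_P(s_n)\to\alpha(s)$ and $t_D(s_n)\to\beta(s)$.
\end{lem}

\begin{proof}
Let $e=e_\delta-e_\kappa$. By Lemma~\ref{lem:curv}(a), the sequence $k\mapsto\log V(s_n-e_\delta+ke)$ is convex. Its increment from $k=0$ to $k=1$ is $-\log t_D(s_n)$. This increment lies between the average increments over the $\lfloor\varepsilon n\rfloor$ steps on either side of $k=0$. For small $\varepsilon>0$, Lemma~\ref{lem:value} therefore places every limit point of $-\log t_D(s_n)$ between
\[
\frac{J(s)-J(s-\varepsilon e)}{\varepsilon}\qquad\text{and}\qquad\frac{J(s+\varepsilon e)-J(s)}{\varepsilon}.
\]
By \eqref{eq:grad}, both tend to $-\log\beta(s)$ as $\varepsilon\to0$.

Now let $e=e_\pi-e_\kappa$. If $\pi>0$, the same argument with Lemma~\ref{lem:curv}(b) gives $t_P(s_n)\to\alpha(s)$. If $\pi=0$, Lemma~\ref{lem:curv}(b) gives
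\[
0\le t_P(s_n)\le t_P(s_n+\lfloor\varepsilon n\rfloor e)\to\alpha(s+\varepsilon e),
\]
and the right side tends to $\alpha(s)=0$ as $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}

\textbf{Part (a).} The right side of \eqref{eq:ode} is continuous on $\Omega$. It is continuously differentiable where $\pi>0$, because the matrix in \eqref{eq:jac} has determinant $-(AB+X^2Y^2)\ne0$. It is also continuously differentiable within the face $\pi=0$, because $B>0$. On that face $\dot\pi=0$, and $\pi$ can never increase. Joining an interior piece and, if needed, a piece on the face gives a unique forward solution for as long as $\kappa,\delta>0$. Along it, $m=1-t$.

Let $\mu=\E[C\mid\alpha\le C\le\beta]\in(\alpha,\beta)$. By \eqref{eq:sys} and \eqref{eq:ode},
\begin{equation}\label{eq:rates}
\frac{\dot\kappa}{\kappa}=-\frac{Z}{m\mu},\qquad \frac{\dot\delta}{\delta}=-\frac{Z}{m\beta},\qquad \frac{\dot\pi}{\pi}=-\frac{Z}{m\alpha}\quad(\text{the last while }\pi>0).
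\end{equation}
By regularity, the odds $F/S$ at $\beta/2$ are at most half the odds at $\beta$. Hence
\[
F(\beta)-F(\beta/2)=S(\beta)S(\beta/2)\Big(\frac{F(\beta)}{S(\beta)}-\frac{F(\beta/2)}{S(\beta/2)}\Big)\ge\tfrac12F(\beta)S(1/2),
\]
and $\mu\ge\E[C\mid C\le\beta]\ge\beta S(1/2)/4$. Since $Z\le\beta$, the first two rates in \eqref{eq:rates} are $O(1/(1-t))$. So $\kappa$ and $\delta$ stay positive on $[0,1)$. The claims about the initial thresholds follow from $F(\alpha_0)=\pi_0Z/\alpha_0$, $S(\beta_0)=\delta_0Z/\beta_0$ and \eqref{eq:between}.

Along the path, $X=\pi/m$ and $Y=\delta/m$. By \eqref{eq:rates} and \eqref{eq:between}, $\dot X<0$ while $\pi>0$, and
\begin{equation}\label{eq:Ydot}
\dot Y=\frac{S(\beta)(\beta-Z)}{mZ}>0 .
\end{equation}
Because $\mu<\beta$, the ratio $\delta/\kappa$ has a positive derivative, and so does $Y/(1-X)=\delta/(\delta+\kappa)$. That is, $Y\dot X+(1-X)\dot Y>0$. While $\pi>0$, inverting \eqref{eq:jac} and using $A\ge X(1-X)$ gives
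\[
\frac{\dot\alpha}{\alpha}=\frac{B\dot X-XY\dot Y}{AB+X^2Y^2}<0,\qquad
\frac{\dot\beta}{\beta}=-\frac{XY\dot X+A\dot Y}{AB+X^2Y^2}<0 .
\]
Once $\pi=0$, we have $\alpha=0$ and $\dot\beta/\beta=-\dot Y/B<0$.

Let $\alpha_1\le\beta_1$ be the limits as $t\to1$, and suppose that $\beta_1>0$. Since $Y\le1$, $Z\le1$ and $S(\beta)\ge S(\beta_0)>0$, equation \eqref{eq:Ydot} shows that $\int_0^1(\beta-Z)/(1-t)\,dt<\infty$. The convergent quantity $\beta-Z$ must therefore tend to zero. By \eqref{eq:between}, $\alpha_1=\beta_1>0$, and so $\kappa/m=H/Z\to0$. On the other hand, \eqref{eq:between} gives $\beta-Z\ge F(\alpha_1)(\beta-\alpha)$, so
\[
-\frac{d}{dt}\log\frac{\kappa}{m}=\frac{Z-\mu}{m\mu}\le\frac{\beta-\alpha}{m\alpha_1}\le\frac{\beta-Z}{m\,\alpha_1F(\alpha_1)} .
\]
The right side is integrable, which keeps $\kappa/m$ away from zero. This contradiction shows that $\beta_1=0$.

\medskip
\textbf{Part (b).} In a state with thresholds $t_P$ and $t_D$, the expected change of the state in one round is $-\big(F(t_D)-F(t_P),\,S(t_D),\,F(t_P)\big)$. The expected addition to the sum of $\phi$ over the seated jurors is $\int_{t_P}^{t_D}\phi f$, where $f=0$ outside $[0,1]$. Freeze the process once the jury is complete, which takes at most $n$ rounds. The accumulated deviations from these conditional expectations are martingales with bounded increments. Place the games for all $n$ on one probability space. By Azuma's inequality and the Borel--Cantelli lemma, the martingales are almost surely $o(n)$, uniformly over rounds. Fix an outcome for which this holds.

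Divide time and the state by $n$ and interpolate linearly. The resulting paths on $[0,1]$ are uniformly Lipschitz, so every subsequence has a uniformly convergent subsequence. By Lemma~\ref{lem:thresh} and dominated convergence, any limit solves \eqref{eq:ode} until it first leaves $\Omega$. By part (a), it equals $s(t)$ on all of $[0,1)$. This proves the first claim. Applying Lemma~\ref{lem:thresh} and dominated convergence once more gives
\[
\frac1n\sum_{i=1}^j\phi(c_i)\to\int_0^1\!\!\int_{\alpha_t}^{\beta_t}\phi(c)f(c)\,dc\,dt=\kappa_0\int_0^1\phi(c)\rho(c)f(c)\,dc .
\]

\textbf{Part (c).} The number $\kappa_0\rho(c)$ is the length of $\{t:\beta_t>c\}$ minus the length of $\{t:\alpha_t>c\}$. Both lengths are right-continuous in $c$. They have no jump at any $c>0$, since each threshold takes a positive value at most once. So $\rho$ is continuous, and it clearly vanishes on $[\beta_0,1]$. If $0<c<\beta_0$, there is $t\in(0,1)$ with $\alpha_t<\beta_t=c$. On an interval just before $t$ we have $\alpha<c<\beta$, so $\rho(c)>0$. \qed

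\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

By the tail condition and continuity, there is $K>0$ with $cf(c)\le KF(c)$ on $(0,\beta_0]$. Suppose that $\pi>0$ on all of $[0,1)$. Let $Q=\pi/\kappa$, and use as a clock $\sigma=-\log\kappa$, which increases to infinity because $\kappa\le1-t$. By \eqref{eq:rates},
\begin{equation}\label{eq:Q}
\frac{d\log Q}{d\sigma}=-\frac{\mu-\alpha}{\alpha}<0 .
\end{equation}
We bound the right side in two steps.

First, let $\lambda=\beta/\alpha$. Integrating $f/F\le K/c$ gives $F(\beta)\le\lambda^KF(\alpha)$, so
\[
\frac1Q=\frac{H(\alpha,\beta)}{\alpha F(\alpha)}\le\lambda(\lambda^K-1)\le\lambda^{K+1}-1 .
\]
With $\nu=1/(K+1)$, this reads $\lambda\ge(1+1/Q)^\nu$.

Second, for $0<c\le c'\le\beta_0$, regularity gives
\[
f(c)\le \frac{KF(c)}{c}\le\frac{KF(c')}{c'S(c')}\le K'f(c'),\qquad K'=\frac{K}{S(\beta_0)^2}.
\]
The upper half of $[\alpha,\beta]$ thus carries at least a fraction $1/(1+K')$ of the mass of that interval. Hence $\mu-\alpha\ge(\beta-\alpha)/(2+2K')$.

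Combining the two steps with \eqref{eq:Q},
\[
\frac{dQ^\nu}{d\sigma}\le-\frac{\nu}{2+2K'}\Big[(1+Q)^\nu-Q^\nu\Big].
\]
Since $Q\le\pi_0/\kappa_0$, the bracket is bounded below by a positive constant. So $Q^\nu$ becomes negative at a finite $\sigma$, a contradiction. Therefore $t_*<1$, and $\rho(0)>0$ by \eqref{eq:rho0}.

By Proposition~\ref{prop:limit}(b) and bounded convergence, $N^c_{\REP}/N^c_{\RAN}\to F(c)^{-1}\int_0^c\rho f$. This function of $c$ is continuous and positive on $(0,1]$ and tends to $\rho(0)>0$ as $c\to0$. Its infimum $\gamma$ is therefore positive. \qed

\medskip
To verify the example given after the proposition, let $F(c)=e^{1-1/c}$. It is regular because $cf(c)=F(c)/c$. By \eqref{eq:sys}, $\pi\le F(\alpha)$, so $L=1-\log\pi$ satisfies $L\ge1/\alpha$ while $\pi>0$. Then \eqref{eq:rates} gives $\dot L\le L/(1-t)$. Hence $L\le L(0)/(1-t)$, and $t_*=1$.

\subsection{Proof of Proposition \ref{prop:minor}}

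Selection depends only on conviction probabilities, and a juror of type $c$ belongs to the minority with probability $\phi(c)=rg(c)/f(c)\le1$. Thus $r_M=\E[j^{-1}\sum_i\phi(c_i)]$, and Proposition~\ref{prop:limit}(b) gives the limit of $r_{\REP}$.

By the law of large numbers, the \STR jury differs in $o(n)$ members from the set of panel members with $\pi_0<F(c_i)<1-\delta_0$. So $r_{\STR}\to0$ whenever $g$ vanishes on this range. This is the case in (a), and also in (b) because $F(\beta_0)>1-\delta_0$. For (a), take $\gamma'$ to be the minimum of $\rho$ on $[0,F^{-1}(\pi_0)]\subset[0,\beta_0)$. It is positive by Propositions~\ref{prop:limit}(c) and~\ref{prop:lower}. For (b), recall that $\rho=0$ on $[\beta_0,1]$. \qed

\subsection{Proof of Proposition \ref{prop:number}}\label{app:number}

\textbf{Part (a).} If $t_*=1$, then $\rho(0)=0$, so assume that $t_*<1$. Let
\[
\Psi=\kappa+\big(\max\{\sqrt\delta-\sqrt\pi,0\}\big)^2 .
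\]
At time $t_*$ we have $\Psi=\kappa+\delta=1-t_*$. By \eqref{eq:rho0}, it suffices to prove that $\dot\Psi<0$ for $t<t_*$. Put $u=F(\alpha)$ and $w=F(\beta)$, so that $0<u<w<1$. If $\pi\ge\delta$, then $\dot\Psi=u-w<0$.

Suppose that $\pi<\delta$, and put $\xi=\sqrt{\pi/\delta}<1$ and $v=u/\xi$. Here $\Psi=m-2\sqrt{\pi\delta}$, so
\[
\dot\Psi=-1+v+\xi(1-w).
\]
Regularity gives $u/(\alpha(1-u))\le w/(\beta(1-w))$. Together with \eqref{eq:sys}, this yields
\[
\xi^2=\frac{\alpha u}{\beta(1-w)}\ge\frac{u^2}{(1-u)w},\qquad\text{that is,}\qquad v^2\le(1-u)w .
\]
If $v\ge1-u$, it follows that $v\le w$, and so $v+\xi(1-w)<1$. If $v<1-u=1-\xi v$, then $v(1+\xi)<1$, and
\[
v+\xi(1-w)<v+\xi(1-u)=v(1-\xi^2)+\xi<1 .
\]
In both cases $\dot\Psi<0$. The last claim of part (a) follows from the continuity of $\rho$.

\medskip
\textbf{Part (b).} For the uniform distribution, \eqref{eq:sys} says that $(\pi,\ 2\kappa,\ \delta)$ is proportional to $(\alpha^2,\ \beta^2-\alpha^2,\ \beta-\beta^2)$. Put $\omega=2\kappa+\pi$, $\theta=\sqrt{\pi/\omega}$ and $R=\omega+\delta$. Then $\beta=\omega/R$ and $\alpha=\theta\beta$. For $t<t_*$, equation \eqref{eq:ode} becomes
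\[
\frac{\dot\delta}{\delta}=-\frac1R,\qquad \frac{\dot\omega}{\omega}=-\frac{2-\theta}{R},\qquad \frac{\dot\pi}{\pi}=-\frac1{\theta R},\qquad\text{and hence}\qquad \dot\theta=-\frac{(1-\theta)^2}{2R}.
\]
Differentiating shows that
\[
\delta\,e^{-2\theta/(1-\theta)}\qquad\text{and}\qquad \omega(1-\theta)^2e^{-2\theta/(1-\theta)}=2\kappa\,\frac{1-\theta}{1+\theta}\,e^{-2\theta/(1-\theta)}
\]
are constant. By Proposition~\ref{prop:lower}, $t_*<1$. At that time $\theta=0$, so the two constants equal $\delta(t_*)$ and $2\kappa(t_*)$. Substituting in $\rho(0)=(\delta(t_*)+\kappa(t_*))/\kappa_0$ gives the formula. \qed

\medskip
After $t_*$ we have $\dot\kappa/\kappa=-2/R$ and $\dot\delta/\delta=-1/R$, so $\kappa/\delta^2$ is constant. The rows of Table~\ref{tab:path} correspond to $\theta=1/\sqrt5$, $\theta=1/3$, $t=t_*$, and $\delta=\delta(t_*)/2$.

\subsection{Proof of Proposition \ref{prop:range}}\label{app:range}

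\textbf{The bounds.} Call a juror \emph{low} if $c_i\le c$, and call a round \emph{open} if $t_P<c$. Whether a round is open is determined before its juror is drawn. The indicators of a low juror in successive open rounds, continued by independent trials after selection ends, are therefore independent Bernoulli$(q)$ variables.

Almost surely, low jurors are seated only in open rounds. A juror who is not low and appears in an open round is either seated or challenged by $D$. If at least $x$ low jurors are seated, there are thus at most $j-x+d$ such jurors, and the $x$-th success occurs within the first $j+d$ trials. This proves the upper bound.

Exchanging the roles of the parties, at least $j-x+1$ jurors above $c$ are seated with probability at most $\p[Bi(j+p,1-q)\ge j-x+1]$. Taking complements gives the lower bound.

\medskip
\textbf{The upper bound is sharp.} We begin with a three-point distribution, to which \eqref{eq:rec} still applies. Multiplying $C$ by a constant multiplies all thresholds by that constant, so we may ignore the range $[0,1]$ for now. For small $\varepsilon>0$, put $\eta=\varepsilon^{p+1/2}$. Let $C$ take the values
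\[
\tfrac12,\quad 1-\eta,\quad 1\qquad\text{with probabilities}\qquad\varepsilon,\quad q-\varepsilon,\quad 1-q,
\]
and take $c\in(1-\eta,1)$. Call the first type \emph{rare}. For $1\le\kappa\le j$ and $0\le\delta\le d$,
\begin{equation}\label{eq:hoard}
1-O(\varepsilon^p)\ \le\ V(\kappa,\delta,p-1)\ \le\ 1-\varepsilon^p/2 .
\end{equation}
For the left inequality, let $P$ challenge only rare jurors, so that none is seated unless at least $p$ of them appear. For the right inequality, let $D$ never challenge, so that a rare juror is seated whenever the first $p$ draws are rare.

Let $w(\kappa,\delta)=\E\min\{\kappa,Bi(\kappa+\delta,q)\}$. We claim that, as $\varepsilon\to0$,
\begin{equation}\label{eq:expand}
V(\kappa,\delta,p)=1-\eta\,w(\kappa,\delta)+o(\eta).
\end{equation}
This is clear for $\kappa=0$, and we proceed by induction on $\kappa+\delta$. Consider state $(\kappa,\delta,p)$ with $\kappa\ge1$. Since $\eta=o(\varepsilon^p)$, the induction hypothesis and \eqref{eq:hoard} give $1/2<t_P<1-\eta$ for small $\varepsilon$. If $\delta\ge1$, the hypothesis also gives
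\[
t_D=1-\eta\big[w(\kappa,\delta-1)-w(\kappa-1,\delta)\big]+o(\eta)=1-\eta\,\p[Bi(\kappa+\delta-1,q)\ge\kappa]+o(\eta).
\]
This lies strictly between $1-\eta$ and $1$ for small $\varepsilon$. So $P$ challenges exactly the rare type, and $D$ challenges exactly type $1$ when it can. For $\delta\ge1$ we obtain
\[
V(\kappa,\delta,p)=\varepsilon V(\kappa,\delta,p-1)+(q-\varepsilon)(1-\eta)V(\kappa-1,\delta,p)+(1-q)V(\kappa,\delta-1,p).
\]
The first term is $\varepsilon+o(\eta)$ by \eqref{eq:hoard}. Conditioning on one trial gives $w(\kappa,\delta)=q(1+w(\kappa-1,\delta))+(1-q)w(\kappa,\delta-1)$, and \eqref{eq:expand} follows. For $\delta=0$, the last term is replaced by $(1-q)V(\kappa-1,0,p)$, and \eqref{eq:expand} follows from $w(\kappa,0)=\kappa q$.

With probability at least $1-n\varepsilon$, none of the first $n$ draws is rare. Then $P$ never challenges, and $D$ removes the first $d$ jurors of type $1$ who are presented. The number of low jurors seated is the smaller of $j$ and the number of low jurors among the first $j+d$ draws. Hence $\T_{\REP}(x;c)\to\p[Bi(j+d,q)\ge x]$.

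\medskip
\textbf{The lower bound is sharp.} Put $\eta=\varepsilon^{d+1/2}$. Let $C$ take the values $2$, $1+\eta$, $1$ with probabilities $\varepsilon$, $1-q-\varepsilon$, $q$, and take $c\in(1,1+\eta)$. The strategies used for \eqref{eq:hoard}, with the parties exchanged, give $1+\varepsilon^d\le V(\kappa,d-1,\pi)\le1+O(\varepsilon^d)$ for $\kappa\ge1$. The same induction then gives
\[
V(\kappa,d,\pi)=1+\eta\,\E\min\{\kappa,Bi(\kappa+\pi,1-q)\}+o(\eta).
\]
In these states $1+\eta<t_D<2$, and $1<t_P<1+\eta$ if $\pi\ge1$. Unless a juror of type $2$ appears, the number of seated jurors above $c$ is the smaller of $j$ and the number of jurors above $c$ among the first $j+p$ draws. Hence $\T_{\REP}(x;c)\to\p[Bi(j+p,q)\ge x+p]$.

\medskip
\textbf{Continuous densities.} In either construction, fix a small $\varepsilon$ and divide the three values and $c$ by $3$. Approximate the resulting distribution weakly by distributions with continuous positive densities on $[0,1]$ and $F(c)=q$. By induction in \eqref{eq:rec}, all values converge, and hence so do all thresholds. In the states reached before a rare juror appears, the limiting thresholds differ from all three atoms. The probability of each history without a rare juror therefore converges to its value under the three-point distribution. These histories have total limiting probability at least $1-n\varepsilon$, and letting $\varepsilon\to0$ completes the proof. \qed

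\end{document}
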